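\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs}

\renewcommand{\arraystretch}{1.25}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}

\title{Entropy-Regularized Bayesian Markowitz\\ by Change of Num\'eraire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Au's solution of the entropy-regularized mean--variance problem with one risky asset and a Gaussian prior on its Sharpe ratio, for policies that observe both price and wealth. Measuring wealth in units of a heat kernel turns the terminal loss into a running quadratic cost. The objective then equals an explicit constant plus a relative entropy, which identifies the value and the Gaussian optimizer together. No HJB equation, Riccati equation or verification theorem is used. As in Au's paper, the optimizer is admissible exactly when $P_0T<7/2$, where $P_0$ is the prior variance and $T$ the horizon. The same identity shows that for $P_0T\ge 7/2$ the value formula remains correct, but the infimum is not attained.
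\end{abstract}

\section{Introduction}
\label{sec:intro}

A mean--variance investor who does not know the drift can learn it from prices \citep{defranco2018}. She can also randomize her position in return for an entropy reward \citep{wang2020}. \citet{au2026} solves the problem in which she does both. That solution optimizes an HJB equation over densities, splits it by an ansatz into three PDEs, reduces these by further ansatzes to four ODEs, one of Riccati type, and ends with a verification argument.

Two older methods allow us to skip these steps.

\begin{enumerate}
\item \textbf{Reference measure:} \citet{karatzas2001} treat Bayesian investment under a measure that removes the drift from prices. For the unregularized mean--variance problem, the optimal terminal wealth is affine in the density of that measure; see \citet{xiong2019} and \citet[Theorem 3.1]{bauerle2026}.

\item \textbf{Change of num\'eraire:} \citet{glp1998} divide wealth by a suitable portfolio and change measure accordingly. This reduces quadratic hedging to a problem about martingales.
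\end{enumerate}

Optimizing over terminal wealth alone does not account for the entropy, which is paid along the way. We instead use the second method to rewrite the terminal loss as a running cost, so that loss and entropy can be minimized together at each instant. The first method supplies the num\'eraire, which for a Gaussian prior is a heat kernel.

\subsection{Summary of Results}

The setting is that of Section~\ref{sec:setup}: one risky asset, known volatility, a Gaussian prior, and square-integrable policies that observe price and wealth (see Remark~\ref{rem:information}). Items 1--3 make up the main result of \citet{au2026}. Item 4 is a by-product of the proof.

\begin{enumerate}
\item \textbf{Value and optimizer.} The value function is
$e^{\alpha(t)m^2+\gamma(t)}(x-w)^2+\eta(t)m^2+\zeta(t)$, with explicit coefficients. For $P_0T<7/2$ it is attained by an explicit Gaussian feedback (Theorem~\ref{thm:main}).

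\item \textbf{Sharp threshold.} That feedback is admissible if and only if $P_0T<7/2$ (Proposition~\ref{prop:threshold}).

\item \textbf{Separation.} The posterior does not depend on the policy, and the mean of the feedback is the unregularized optimal feedback. The entropy weight enters only the variance, which is exponential in $m^2$ (Sections~\ref{sec:limits} and~\ref{sec:discussion}).

\item \textbf{Beyond the threshold.} For $P_0T\ge7/2$ the value formula still holds, and no admissible policy started at time $0$ is optimal (Theorem~\ref{thm:main}).
\end{enumerate}

\begin{center}
\begin{tabular}{lll}
\toprule
Step & \citet{au2026} & Here \\
\midrule
$\alpha,\gamma$ & Nonlinear PDE, Riccati ODE & Convolution of two Gaussians \\
$\eta,\zeta$ & Linear PDE, two ODEs & Second moment of $m_t$ \\
Optimality & HJB equation, verification & It\^o isometry, $\KL\ge0$ \\
Threshold & Maximizing a ratio & Completing a square \\
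\bottomrule
\end{tabular}
\end{center}

\subsection{Key Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
$m_t,\ P_t$ & Mean and variance of the current belief about the Sharpe ratio \\
$\pi_t,\ \bar u_t,\ \varsigma_t^2$ & Policy density, its mean and its variance ($\uppi$ is the number) \\
$Z_t=X_t-w$ & Discounted wealth minus its target \\
$p_s$ & Heat kernel, $p_s(y)=(2\uppi s)^{-1/2}e^{-y^2/(2s)}$ \\
$L_t,\ G_t,\ A_t$ & Likelihood ratio, num\'eraire, and weight $1/(L_tG_t)$ \\
\bottomrule
\end{tabular}
\end{center}

\section{Problem Formulation}
\label{sec:setup}

\subsection{Market Model}

Fix a horizon $T>0$, an interest rate $r$ and a volatility $\sigma>0$. The risky price satisfies
\[
\frac{dS_t}{S_t}=r\,dt+\sigma\,dY_t,\qquad Y_t=\rho t+W_t,
\]
where the Sharpe ratio $\rho$ is unobserved. A second Brownian motion $B$ carries the noise of the investor's own randomization.

\begin{assumption}
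\label{assump:prior}
Under $\PP$, the variable $\rho$ and the Brownian motions $W,B$ are independent, and $\rho\sim\N(m_0,P_0)$ with $P_0>0$.
\end{assumption}

This assumption is in force throughout. Let $(\F_t)$ be the augmented filtration of $(Y,B)$, and put
\[
a=\frac1{P_0},\qquad b=a+2T,\qquad y_t=am_0+Y_t,\qquad P_t=\frac1{a+t},\qquad m_t=P_ty_t .
\]

\subsection{Bayesian Filtering}

The following computation is standard; see, e.g., \citet[Section 3.1]{fujii2013}.

\begin{proposition}[Likelihood and posterior]
\label{prop:filter}
Under $d\Q=e^{-\rho Y_T+\rho^2T/2}\,d\PP$, the pair $(Y,B)$ is a planar Brownian motion. The density $L_t$ of $\PP$ with respect to $\Q$ on $\F_t$ is given by
\begin{equation}
\label{eq:L}
\frac1{L_t}=c\,(a+t)\,p_{a+t}(y_t),\qquad c=\frac1{a\,p_a(y_0)}.
\end{equation}
Under $\PP$, the law of $\rho$ given $\F_t$ is $\N(m_t,P_t)$.
\end{proposition}

\begin{proof}
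Apply the Cameron--Martin formula conditionally on $\rho$. It shows that under $\Q$ the variable $\rho$ keeps its law and $(Y,B)$ is a Brownian motion independent of it. On $\sigma(\rho)\vee\F_t$ we thus have $d\PP/d\Q=e^{\rho Y_t-\rho^2t/2}$. With $L_t$ as in \eqref{eq:L}, completing the square gives
\[
e^{\theta Y_t-\theta^2t/2}\,p_{P_0}(\theta-m_0)=L_t\,p_{P_t}(\theta-m_t),\qquad\theta\in\R .
\]
Integration in $\theta$ identifies the density on $\F_t$, and Bayes' rule identifies the posterior.
\end{proof}

In particular, $m_t\sim\N(m_0,P_0-P_t)$ under $\PP$. Since $m_t=\E[\rho\mid\F_t]$, the process $\widehat W_t=Y_t-\int_0^tm_s\,ds$ is an $(\F_t)$-martingale under $\PP$, and $(\widehat W,B)$ is a Brownian motion by L\'evy's theorem. Differentiating the definitions gives $dm_t=P_t\,d\widehat W_t$ and $dP_t=-P_t^2\,dt$.

\subsection{Wealth Dynamics}

\begin{definition}[Admissible policy]
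\label{def:admissible}
A policy is an $(\F_t)$-progressive family of probability densities $\pi_t$ on $\R$, with means $\bar u_t$ and variances $\varsigma_t^2$. It is admissible if
\begin{equation}
\label{eq:admissible}
\E\int_0^T(\bar u_t^2+\varsigma_t^2)\,dt<\infty .
\end{equation}
\end{definition}

Discounted wealth starts at a constant $x_0$ and follows
\begin{equation}
\label{eq:wealth}
dX_t=\sigma\bar u_t\,dY_t+\sigma\varsigma_t\,dB_t .
\end{equation}
An independent Brownian motion is the usual model for randomization noise \citep{dai2023,bender2023,chen2026}.

\begin{remark}[Agreement with Au's model]
\label{rem:information}
\citet[equation (5)]{au2026} specifies the dynamics by a generator: $X$ has drift $\sigma\bar um$, variance rate $\sigma^2(\bar u^2+\varsigma^2)$, and covariance rate $\sigma\bar uP$ with $m$. Equation \eqref{eq:wealth} has exactly these coefficients. The diffusion matrix of $(X,m)$ has determinant $\sigma^2\varsigma^2P^2>0$, so wealth cannot be a functional of the price alone. Although admissibility is worded there in terms of the price filtration, the optimal feedback uses $X$, so wealth must be observable too. Definition~\ref{def:admissible} allows for this, and it includes every square-integrable price-adapted policy as a competitor.
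\end{remark}

\subsection{Entropy-Regularized Objective}

Fix a target $w\in\R$ and a weight $\tau>0$, and write $Z_t=X_t-w$. The cost to be minimized over admissible policies is
\[
J(\pi)=\E\Big[Z_T^2+\tau\int_0^TH(\pi_t)\,dt\Big],\qquad H(f)=\int_\R f\log f\,du .
\]
Recall Gibbs' inequality: for probability densities $f$ and $g$, the relative entropy $\KL(f\,\|\,g)=\int f\log(f/g)\,du$ is nonnegative, and vanishes only if $f=g$ a.e. Taking $g=p_1$ gives $H(\pi_t)\ge-\frac12(\log2\uppi+\bar u_t^2+\varsigma_t^2)$. So $H(\pi_t)$ has integrable negative part, and $J(\pi)\in(-\infty,\infty]$.

The value function $V(t,x,m,P)$ is the infimum of the corresponding cost on $[t,T]$, from wealth $x$ and belief $\N(m,P)$. The dynamics of $(X,m,P)$ are autonomous, so this is $\inf J$ with $(x,m,P,T-t)$ in place of $(x_0,m_0,P_0,T)$. It is therefore enough to start at time $0$.

\section{Change of Num\'eraire and Optimal Policy}
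\label{sec:numeraire}

\subsection{The Num\'eraire}

Define
\[
G_t=\E_\Q\big[1/L_T\mid\F_t\big],\qquad A_t=\frac1{L_tG_t}.
\]
Thus $G$ is a positive $\Q$-martingale and $A_T=1$.

\begin{lemma}[Closed forms]
\label{lem:closed}
We have $dG_t=-k_tG_t\,dY_t$ and $A_t=e^{\alpha(t)m_t^2+\gamma(t)}$, where $k_t=h(t)m_t$ and
\begin{equation}
\label{eq:coefficients}
\begin{gathered}
h(t)=\frac1{1+2P_t(T-t)},\qquad \alpha(t)=-(T-t)h(t),\\
\gamma(t)=\frac12\log\frac{1+2P_t(T-t)}{(1+P_t(T-t))^2}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Under $\Q$ the process $y$ is a Brownian motion, and $p_{a+T}*p_{T-t}=p_{b-t}$. So \eqref{eq:L} gives
\[
G_t=c\,(a+T)\,p_{b-t}(y_t).
\]
Since $p_s'(y)=-(y/s)p_s(y)$, It\^o's formula for the martingale $G$ gives the first claim with $k_t=y_t/(b-t)$. Also
\[
A_t=\frac{(a+t)\,p_{a+t}(y_t)}{(a+T)\,p_{b-t}(y_t)}
=\frac{\sqrt{(a+t)(b-t)}}{a+T}\exp\Big(-\frac{(T-t)\,y_t^2}{(a+t)(b-t)}\Big).
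\]
Now substitute $y_t=(a+t)m_t$ and $(a+t)/(b-t)=h(t)$.
\end{proof}

\subsection{The Terminal Loss as a Running Cost}

Along any wealth process \eqref{eq:wealth}, put
\begin{equation}
\label{eq:feedback}
\bar u_t^*=-\frac{k_tZ_t}{\sigma},\qquad \varsigma_t^{*2}=\frac{\tau}{2\sigma^2A_t}.
\end{equation}
Since $d(1/G_t)=k_t(dY_t+k_t\,dt)/G_t$, the product rule shows that $N=Z/G$ satisfies
\begin{equation}
\label{eq:N}
dN_t=\frac{\sigma}{G_t}\Big[(\bar u_t-\bar u_t^*)(dY_t+k_t\,dt)+\varsigma_t\,dB_t\Big].
\end{equation}

We use the It\^o isometry in the following form \citep[Proposition IV.1.23]{revuz1999}: a continuous martingale $M$ on $[0,T]$ with constant $M_0$ satisfies $\E M_T^2=M_0^2+\E\langle M\rangle_T$, the two sides being finite or infinite together.

\begin{proposition}[Weighted isometry]
\label{prop:isometry}
For all progressive $\bar u,\varsigma$ satisfying \eqref{eq:admissible}, we have, in $[0,\infty]$,
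\begin{equation}
\label{eq:isometry}
\E Z_T^2=A_0Z_0^2+\sigma^2\,\E\int_0^TA_t\big[(\bar u_t-\bar u_t^*)^2+\varsigma_t^2\big]\,dt .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:L}, the density $1/L_T$ of $\Q$ with respect to $\PP$ on $\F_T$ is bounded. Hence \eqref{eq:admissible} holds under $\Q$ as well, and $Z$ is a $\Q$-martingale. By Bayes' rule, $N=Z/G$ is a martingale under the equivalent probability $d\Q'=(G_T/G_0)\,d\Q$. The isometry and \eqref{eq:N} give
\[
\E_{\Q'}\frac{Z_T^2}{G_T^2}=\frac{Z_0^2}{G_0^2}+\sigma^2\int_0^T\E_{\Q'}\frac{(\bar u_t-\bar u_t^*)^2+\varsigma_t^2}{G_t^2}\,dt .
\]
Multiply by $G_0$. For every $\F_t$-measurable $\xi\ge0$,
\[
G_0\,\E_{\Q'}[\xi/G_t^2]=\E_\Q[\xi/G_t]=\E[A_t\xi].
\]
Applying this to each term, with $A_T=1$, gives \eqref{eq:isometry}.
\end{proof}

\subsection{Gaussian Optimality}

Because $\log A_t$ is quadratic in the Gaussian variable $m_t$, with bounded coefficients, the constant
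\begin{equation}
\label{eq:V0}
V_0=A_0Z_0^2-\frac\tau2\,\E\int_0^T\log\frac{\uppi\tau}{\sigma^2A_t}\,dt
\end{equation}
is finite. It does not depend on the policy.

\begin{proposition}[Cost identity]
\label{prop:identity}
Let $\pi$ be admissible, and let $g_t$ be the density of $\N(\bar u_t^*,\varsigma_t^{*2})$, computed along the wealth of $\pi$. Then
\begin{equation}
\label{eq:identity}
J(\pi)=V_0+\tau\,\E\int_0^T\KL(\pi_t\,\|\,g_t)\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Writing out $\log g_t$ and integrating against $\pi_t$, we get
\[
\tau\KL(\pi_t\,\|\,g_t)=\tau H(\pi_t)+\sigma^2A_t\big[(\bar u_t-\bar u_t^*)^2+\varsigma_t^2\big]+\frac\tau2\log\frac{\uppi\tau}{\sigma^2A_t}.
\]
Each term on the right has integrable negative part with respect to $dt\otimes d\PP$. Integrate term by term and use \eqref{eq:isometry}.
\end{proof}

It remains to evaluate $V_0$ and to decide when the relative entropy can be made to vanish.

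\section{Value Function Structure}
\label{sec:value}

\subsection{The Entropy Premium}

Insert $\E\log A_s=\alpha(s)(m_0^2+P_0-P_s)+\gamma(s)$ into \eqref{eq:V0}. This gives
\begin{equation}
\label{eq:V0-closed}
V_0=e^{\alpha(0)m_0^2+\gamma(0)}(x_0-w)^2+\eta(0)m_0^2+\zeta(0),
\end{equation}
where
\begin{equation}
\label{eq:premium}
\begin{aligned}
\eta(t)&=\frac\tau2\int_t^T\alpha(s)\,ds,\\
\zeta(t)&=\frac\tau2\int_t^T\Big[\alpha(s)(P_t-P_s)+\gamma(s)-\log\frac{\uppi\tau}{\sigma^2}\Big]ds .
\end{aligned}
\end{equation}

\begin{remark}[Matching the formulas]
These are the coefficients of \citet{au2026}. There $h$ is written as $1+2P_t\alpha$, and the first term of $\zeta$ as $\int_t^TP_s^2\eta(s)\,ds$. The latter agrees with \eqref{eq:premium} by Fubini's theorem, since $P_t-P_s=\int_t^sP_v^2\,dv$.
\end{remark}

\subsection{Admissibility}

The next estimate is a condensed form of one in \citet[proof of Proposition 4.10]{au2026}.

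\begin{lemma}[Closed loop]
\label{lem:loop}
Let $\varsigma\ge0$ be continuous and adapted. Equation \eqref{eq:wealth} with the feedback $\bar u=\bar u^*$ has a unique solution, and along it
\[
\E\int_0^T\bar u_t^{*2}\,dt\le\frac{Z_0^2}{\sigma^2}+\E\int_0^T\varsigma_t^2\,dt .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:N}, any solution equals $Z_t=G_t\big(Z_0/G_0+\sigma\int_0^t\varsigma_sG_s^{-1}\,dB_s\big)$, and the product rule shows that this is a solution. Since $0<h\le1$, we have $k_tm_t\ge k_t^2$. The drift of $Z^2$ under $\PP$ is therefore
\[
(k_t^2-2k_tm_t)Z_t^2+\sigma^2\varsigma_t^2\le\sigma^2(\varsigma_t^2-\bar u_t^{*2}).
\]
As $Z_t^2\ge0$, it follows that $\sigma^2\int_0^t\bar u_s^{*2}\,ds\le Z_0^2+\sigma^2\int_0^t\varsigma_s^2\,ds+M_t$ for a local martingale $M$ with $M_0=0$. Take expectations along a localizing sequence and use monotone convergence.
\end{proof}

Let $\pi^*$ be the policy $\N(\bar u_t^*,\varsigma_t^{*2})$ along the solution with $\varsigma=\varsigma^*$.

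\begin{proposition}[Threshold]
\label{prop:threshold}
The policy $\pi^*$ is admissible if and only if $P_0T<7/2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:loop}, admissibility is equivalent to $\E\int_0^T\varsigma_t^{*2}\,dt<\infty$. As $\gamma$ is bounded, this says that $I(t)=\E e^{|\alpha(t)|m_t^2}$ is integrable on $[0,T]$. Put
\[
\delta(t)=1-2|\alpha(t)|(P_0-P_t)=1-\frac{2t(T-t)}{a(b-t)}=\frac{(4t-b)^2+b\,(7a-2T)}{8a(b-t)} .
\]
The Gaussian integral $I(t)$ equals $\delta^{-1/2}e^{|\alpha|m_0^2/\delta}$ where $\delta>0$, and is infinite elsewhere.

If $7a>2T$, then $\delta>0$ on $[0,T]$, so $I$ is continuous and hence integrable. If $7a\le2T$, then $\delta(t)\le(4t-b)^2/(8a^2)$, so $I(t)\ge a/|4t-b|$. This is not integrable, because $0<b/4\le4T/7$.
\end{proof}

\subsection{The Solution in Closed Form}

\begin{theorem}[Value and optimal policy]
\label{thm:main}
Let Assumption~\ref{assump:prior} hold, let $\tau>0$, and take admissible policies as in Definition~\ref{def:admissible}. With the coefficients \eqref{eq:coefficients} and \eqref{eq:premium}, for all $t\in[0,T]$ and $x,m\in\R$,
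\[
V(t,x,m,P_t)=e^{\alpha(t)m^2+\gamma(t)}(x-w)^2+\eta(t)m^2+\zeta(t).
\]
If $P_0T<7/2$, the feedback
\[
\pi_t^*=\N\Big(-\frac{h(t)m_t}{\sigma}(X_t-w),\ \frac{\tau}{2\sigma^2}\,e^{-\alpha(t)m_t^2-\gamma(t)}\Big)
\]
is admissible and is the only optimal policy from time $0$, up to $dt\otimes d\PP$-null sets. If $P_0T\ge7/2$, it is inadmissible and there is no optimal policy from time $0$. The same alternative holds from any time $t<T$, with $P_t(T-t)$ in place of $P_0T$.
\end{theorem}

\begin{proof}
By \eqref{eq:identity}, every admissible $\pi$ has $J(\pi)\ge V_0$, with equality exactly when $\pi_t=g_t$ almost everywhere. By the uniqueness in Lemma~\ref{lem:loop}, this means $\pi=\pi^*$. With \eqref{eq:V0-closed} and Proposition~\ref{prop:threshold}, this settles the case $P_0T<7/2$ at time $0$.

For $P_0T\ge7/2$ it shows that no admissible policy costs $V_0$, and we must check that $\inf J=V_0$. For $n\ge1$, let $\pi^n$ be the Gaussian policy with mean feedback $\bar u^*$ and variance $\min(\varsigma_t^{*2},n)$. It is admissible by Lemma~\ref{lem:loop}. With $q_t=\min(1,n/\varsigma_t^{*2})$,
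\[
\KL(\pi_t^n\,\|\,g_t)=\tfrac12(q_t-1-\log q_t)\le\tfrac12\log^+(\varsigma_t^{*2}/n).
\]
Since $\log\varsigma_t^{*2}$ is $dt\otimes d\PP$-integrable, dominated convergence in \eqref{eq:identity} gives $J(\pi^n)\to V_0$.

Finally, restart the problem with prior $\N(m,P_t)$ and horizon $T-t$. Its posterior variance after time $s$ is $P_{t+s}$, so the functions \eqref{eq:coefficients} and \eqref{eq:premium} are simply shifted by $t$. The statements at time $t$ follow from those at time $0$.
\end{proof}

\section{Limiting Cases}
\label{sec:limits}

\subsection{Known Drift: $P_0\to0$}

In this limit $m_t\to m_0$, $h\to1$, $\alpha(t)\to-(T-t)$ and $\gamma\to0$. The feedback tends to
\[
\N\Big(-\frac{m_0}{\sigma}(x-w),\ \frac{\tau}{2\sigma^2}e^{m_0^2(T-t)}\Big),
\]
the policy of \citet[Theorem 1]{wang2020} for Sharpe ratio $m_0$.

\subsection{Deterministic Control: $\tau\to0$}

Here $\eta$, $\zeta$ and $\varsigma^*$ tend to zero, while the mean feedback does not change. Proposition~\ref{prop:isometry} and Lemma~\ref{lem:loop} both allow $\varsigma=0$. They show directly that, for every value of $P_0T$, the feedback $\bar u^*$ is square-integrable and minimizes $\E Z_T^2$, with minimum $A_0Z_0^2$. This is the one-asset Gaussian case of \citet{defranco2018}.

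\section{Discussion}
\label{sec:discussion}

\subsection{Orthogonality and Policy Variance}

The processes $m$, $k$ and $A$ were built from the price alone, without reference to a policy or to $\tau$. So randomization cannot change the posterior, and $\tau$ enters the feedback \eqref{eq:feedback} only as a factor in the variance. This is the orthogonality found by \citet{au2026}. For $t<T$ we have $\alpha(t)<0$, so that variance is even in $m$, smallest at $m=0$, and strictly increasing in $|m|$.

\subsection{Why No Verification Is Needed}

A verification argument must remove a localization for every competing policy. That takes care here, since $m$ is unbounded and \eqref{eq:admissible} gives no immediate $L^2(\PP)$ bound on wealth. In Proposition~\ref{prop:isometry} the boundedness of $1/L_T$ makes $N$ a true martingale from the start, and the identity holds even for policies of infinite cost. We also have no use for the nonexistence of polynomial HJB solutions \citep[Proposition 4.1]{au2026}, which motivates the ansatz there, and we do not reprove it.

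\subsection{Sources of the Argument}

The formulas, the threshold $7/2$, and its reduction to a Gaussian exponential moment are due to \citet{au2026}. Up to scale, $G$ is the hedging num\'eraire of \citet{glp1998}, and Proposition~\ref{prop:isometry} is their transformation applied to \eqref{eq:wealth}. The weight $A$ is the opportunity process in the terminology of \citet{cerny2007}. Writing a cost plus an entropy as a relative entropy is the classical Gibbs, or Donsker--Varadhan, identity; \citet{chen2026} use it inside the HJB equation of a related Bayesian model. Our contribution is to combine these tools with the heat-kernel form of $G$, which yields the exact identity \eqref{eq:identity} without solving a differential equation for any coefficient.

\section{Conclusion}

For one asset and a Gaussian prior, the cost of an admissible policy exceeds $V_0$ by $\tau$ times its expected accumulated relative entropy from a Gaussian feedback. The value, the optimizer and its uniqueness are read from this identity. The condition $P_0T<7/2$ decides only whether the infimum is attained.

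\begin{thebibliography}{99}

\bibitem[Au(2026)]{au2026}
A.~Au. Action-space entropy regularization in Bayesian Markowitz. arXiv:2602.16862, 2026.

\bibitem[B\"auerle and MacKay(2026)]{bauerle2026}
N.~B\"auerle and A.~MacKay. Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318, 2026.

\bibitem[Bender and Thuan(2023)]{bender2023}
C.~Bender and N.~T. Thuan. Entropy-regularized mean-variance portfolio optimization with jumps. arXiv:2312.13409, 2023.

\bibitem[\v{C}ern\'y and Kallsen(2007)]{cerny2007}
A.~\v{C}ern\'y and J.~Kallsen. On the structure of general mean-variance hedging strategies. \emph{Annals of Probability}, 35(4):1479--1531, 2007.

\bibitem[Chen et~al.(2026)]{chen2026}
K.~Chen, X.~Yu, and S.~Zhao. A Bayesian oriented exploration and reinforcement learning in continuous-time mean-variance portfolio optimization. arXiv:2611.10759, 2026.

\bibitem[Dai et~al.(2023)]{dai2023}
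M.~Dai, Y.~Dong, Y.~Jia, and X.~Y. Zhou. Data-driven Merton's strategies via policy randomization. arXiv:2312.11797, 2023.

\bibitem[De~Franco et~al.(2018)]{defranco2018}
C.~De~Franco, J.~Nicolle, and H.~Pham. Bayesian learning for the Markowitz portfolio selection problem. arXiv:1811.06893, 2018.

\bibitem[Fujii and Takahashi(2013)]{fujii2013}
M.~Fujii and A.~Takahashi. Making mean-variance hedging implementable in a partially observable market. arXiv:1306.3359, 2013.

\bibitem[Gouri\'eroux et~al.(1998)]{glp1998}
C.~Gouri\'eroux, J.-P. Laurent, and H.~Pham. Mean-variance hedging and num\'eraire. \emph{Mathematical Finance}, 8:179--200, 1998.

\bibitem[Karatzas and Zhao(2001)]{karatzas2001}
I.~Karatzas and X.~Zhao. Bayesian adaptive portfolio optimization. In \emph{Option Pricing, Interest Rates and Risk Management}. Cambridge University Press, 2001.

\bibitem[Revuz and Yor(1999)]{revuz1999}
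D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem[Wang and Zhou(2020)]{wang2020}
H.~Wang and X.~Y. Zhou. Continuous-time mean--variance portfolio selection: A reinforcement learning framework. \emph{Mathematical Finance}, 30(4):1273--1308, 2020. Numbering as in arXiv:1904.11392.

\bibitem[Xiong et~al.(2019)]{xiong2019}
J.~Xiong, Z.~Q. Xu, and J.~Zheng. Mean-variance portfolio selection under partial information with drift uncertainty. arXiv:1901.03030, 2019.

\end{thebibliography}

\end{document}
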